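\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\argmax}{\operatorname*{argmax}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Complexity of a Proximal Gradient Method with an Explicit
Line Search for Many Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how the iteration complexity of the multiobjective proximal gradient method of Bello-Cruz, Melo, Prudente, and Serra depends on the number $m$ of convex composite objectives. Fix the dimension $n\ge2$, the parameters of the method, a Lipschitz constant $L$ for the gradients, and bounds on the diameter of the domain and on the initial gap of each objective. If $L>2/\alpha$, where $\alpha$ is the proximal parameter, then the worst-case number of iterations needed to find an $\varepsilon$-approximate weakly Pareto point is
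\[
\Theta\big(\min\{m/\varepsilon,\ \varepsilon^{-(n+1)/2}\}\big)
\]
for small $\varepsilon$, uniformly in $m\ge3$. Thus the known ${\cal O}(m/\varepsilon)$ bound is attained until $m$ reaches the order $\varepsilon^{-(n-1)/2}$, and beyond that point the dimension determines the exponent. The hard problems depend on $m$ and $\varepsilon$, and their nonsmooth parts are steep. With uniformly Lipschitz nonsmooth parts and sufficiently many objectives, we still obtain a lower bound of order $\varepsilon^{-(n+1)/18}$. If $L<2/\alpha$, or if one acceptance test is tightened at no cost in evaluations, the complexity is ${\cal O}(\varepsilon^{-1/2})$ independently of $m$ and $n$.
\end{abstract}

\section{Introduction}

Consider the multiobjective optimization problem
\begin{equation}\label{prob}
\min_{x\in\RR^n}F(x):=(F_1(x),\ldots,F_m(x)),\qquad F_j=G_j+H_j,
\end{equation}
where each $G_j$ is convex and smooth and each $H_j$ is convex and possibly nonsmooth. Descent methods for such problems go back to the steepest descent method of \cite{FS}, which was extended to composite objectives in \cite{TFY19}.

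An attractive feature of these methods is that their iteration bounds need not grow with the number of objectives or variables; see \cite{FVV,TFY23}. For convex problems with Lipschitz gradients, the recent method of \cite{MIY} reduces the optimal value of the proximal subproblem below $\varepsilon$ in absolute value within ${\cal O}(\varepsilon^{-1/2})$ iterations. All these analyses use a sufficient decrease of \emph{every} objective at every iteration. Oracle lower bounds for classes of first-order methods on smooth problems are given in \cite{Sampaio}. Upper bounds whose exponent grows with $m$ appear in the different setting of derivative-free methods that maintain a list of nondominated points \cite{CDGR}.

Bello-Cruz, Melo, Prudente, and Serra \cite{BMPS}, building on the scalar line search of \cite{BN} (see also \cite{Salzo}), proposed the Multiobjective Proximal Gradient (MPG) algorithm. It backtracks on a single smooth part $G_j$, chosen anew at each iteration, and accepts the step if no objective increases. They proved convergence of the iterates, and their proof of \cite[Theorem~5.4]{BMPS} shows that an $\varepsilon$-approximate weakly Pareto point is found within
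\begin{equation}\label{old}
{\cal O}\Big(\frac1\varepsilon\sum_{j=1}^m\big(F_j(x^0)-F_j(\bar x)\big)\Big)
\end{equation}
iterations, where $\bar x$ is the limit of the iterates. The sum appears because the tested objective may change. This raises two questions. Can the sum be replaced by its largest term, as one would expect from the other methods? If not, is there any bound that is independent of $m$? To our knowledge, neither question has been answered.

In the present paper we answer both. Fix $n\ge2$ and the parameters of the algorithm, among them the proximal parameter $\alpha$. Consider problems whose gradients are $L$-Lipschitz, whose domain has diameter at most $R$, and whose objectives each start within $\Delta$ of their infimum. For $L>2/\alpha$, Theorems~\ref{thm:upper} and \ref{thm:lower} show that the worst-case number of iterations is
\begin{equation}\label{main}
\Theta\Big(\frac1\varepsilon\,\min\big\{m,\ \varepsilon^{-(n-1)/2}\big\}\Big)
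\end{equation}
for all $m\ge3$ and all small $\varepsilon$, with constants independent of $m$ and $\varepsilon$. The sum in \eqref{old} is therefore necessary, already in the plane. A bound independent of $m$ does exist, but its best exponent is $(n+1)/2$, so the method suffers from the curse of dimensionality on convex problems. The lower bound holds for every backtracking rule and every way of breaking ties.

As in \eqref{old}, no Lipschitz constant of the $H_j$ enters \eqref{main}, and our examples use constants of order $\varepsilon^{-4}$. If these constants are also bounded, we prove that the exponent over all $m$ is still at least $(n+1)/18$; we do not claim that this value is sharp. Finally, if $L<2/\alpha$, or if the acceptance test is slightly tightened, the complexity falls to ${\cal O}(\varepsilon^{-1/2})$ for all $m$ and $n$.

The two halves of \eqref{main} rest on the same picture. An objective that passes the test at one step must also decrease substantially at every similar step. So only ${\cal O}(1/\varepsilon)$ steps of length about $\sqrt\varepsilon$ can start in a given cell of size $\sqrt\varepsilon$. Most of these steps are confined to a slab of width ${\cal O}(\sqrt\varepsilon)$, which contains ${\cal O}(\varepsilon^{-(n-1)/2})$ cells. Conversely, we make the iterates bounce between the two faces of a slab while drifting through all its cells, with a fresh objective passing the test in each cell.

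Several ingredients are classical. That simple decrease permits oscillation is a textbook observation \cite[Section~6.3]{DS}. The use of an interior ball in Lemma~\ref{lem:rec} comes from the theory of Fej\'er monotone sequences \cite[Chapter~5]{BC}. Building a hard problem by prescribing the iterates and then interpolating follows \cite{CGT,THG}.

The paper is organized as follows. Section~\ref{sec:prel} collects notation and two known results. Section~\ref{sec:alg} recalls the algorithm and its basic estimates. The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:fix} treats the cases in which the dependence on $m$ and $n$ disappears, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

For $u,v\in\RR^m$, the relation $u\preceq v$ means that $u_j\le v_j$ for all $j$. We write $\|\cdot\|$ for the Euclidean norm, $t_+:=\max\{t,0\}$, and $\iota_\Omega$ for the indicator function of a set $\Omega$. The set $\dom(F)$ consists of the points at which all $F_j$ are finite. A point $x$ is \emph{weakly Pareto optimal} if no point has a strictly smaller value in every objective. We put
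\[
D_j(x,e):=G_j(x+e)-G_j(x)-\nabla G_j(x)^\top e .
\]
If $G_j$ is convex and $\nabla G_j$ is $L$-Lipschitz, then $0\le D_j(x,e)\le L\|e\|^2/2$.

The first result we need is the interpolation theorem of Taylor, Hendrickx, and Glineur \cite{THG}.

\begin{lemma}\label{lem:thg}
Let $(X^k,v^k,f_k)\in\RR^n\times\RR^n\times\RR$ be finitely many triples such that
\begin{equation}\label{interp}
f_l-f_k-(v^k)^\top(X^l-X^k)\ge\frac1{2L}\|v^l-v^k\|^2\qquad\text{for all }k,l.
\end{equation}
Then there is a convex function $G:\RR^n\to\RR$ with $L$-Lipschitz gradient such that $G(X^k)=f_k$ and $\nabla G(X^k)=v^k$ for all $k$.
\end{lemma}

\begin{lemma}\label{lem:john}
A compact convex set $K\subset\RR^n$ that contains no closed ball of radius $\rho$ lies between two parallel hyperplanes at distance at most $2n\rho$.
\end{lemma}
\begin{proof}
This is clear if $K$ has empty interior. Otherwise, by John's theorem \cite{John}, $K$ contains an ellipsoid whose dilation by the factor $n$ about its center contains $K$. The shortest semiaxis of this ellipsoid is smaller than $\rho$.
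\end{proof}

\section{Algorithm}\label{sec:alg}

Throughout, $L,R,\Delta>0$ are fixed.

\medskip
\noindent{\bf General Assumption:} {\it The function $F$ and the starting point $x^0\in\dom(F)$ satisfy, for $j=1,\ldots,m$:
\begin{itemize}
\item[(i)] $G_j:\RR^n\to\RR$ is convex and $\nabla G_j$ is $L$-Lipschitz;
\item[(ii)] $H_j:\RR^n\to\RR\cup\{+\infty\}$ is proper, convex, and continuous on its domain;
\item[(iii)] $\dom(F)$ is closed and has diameter at most $R$;
\item[(iv)] $F_j(x^0)-\inf_{\dom(F)}F_j\le\Delta$.
\end{itemize}}

\noindent Since $\dom(F)$ is compact, all the assumptions of \cite{BMPS} hold, and \eqref{old} gives the bound ${\cal O}(m/\varepsilon)$.

For $x\in\dom(F)$ and $\alpha>0$, let
\[
\psi_x(u):=\max_{j}\big(\nabla G_j(x)^\top(u-x)+H_j(u)-H_j(x)\big),\qquad
\theta_\alpha(x):=\min_{u}\Big(\psi_x(u)+\frac1{2\alpha}\|u-x\|^2\Big),
\]
and let $p_\alpha(x)$ be the unique minimizer. One has $\theta_\alpha(x)\le0$, with equality exactly at the weakly Pareto optimal points \cite[Lemma~3.1]{BMPS}. As in \cite{BMPS}, we call $x$ an \emph{$\varepsilon$-approximate weakly Pareto point} if $|\theta_\alpha(x)|\le\varepsilon$.

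\medskip\hrule\smallskip
\noindent{\bf MPG algorithm \cite{BMPS}}
\smallskip\hrule
\begin{description}
\item[Step 0.] Choose $\alpha>0$, $\gamma\in(0,2/\alpha)$, and $0<\tau_1<\tau_2<1$. Set $k=0$.
\item[Step 1.] Compute $p^k:=p_\alpha(x^k)$ and $d^k:=p^k-x^k$.
\item[Step 2.] Stop if $\theta_\alpha(x^k)=0$.
\item[Step 3.] Say that $j$ \emph{passes at} $t$ if $D_j(x^k,td^k)\le t\frac\gamma2\|d^k\|^2$. To \emph{reduce} $t$ is to replace it by any number in $[\tau_1t,\tau_2t]$. Pick $j_k^*\in\argmax_j\nabla G_j(x^k)^\top d^k$ and set $t=1$.
\begin{description}
\item[Step 3.1.] While $j_k^*$ does not pass at $t$, reduce $t$.
\item[Step 3.2.] If $F(x^k+td^k)\preceq F(x^k)$, go to Step 4.
\item[Step 3.3.] Reduce $t$, at least once, until every index passes at $t$.
\end{description}
\item[Step 4.] Set $t_k:=t$ and $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.
\end{description}
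\hrule\medskip

A \emph{run} is a sequence produced by some admissible choice of the indices $j_k^*$ and of the reductions. For a run, let
\[
N_\varepsilon:=\min\{k:\ |\theta_\alpha(x^k)|\le\varepsilon\}.
\]
Replacing $(F,\alpha,\gamma,L,\Delta,\varepsilon)$ by $(\alpha F,1,\alpha\gamma,\alpha L,\alpha\Delta,\alpha\varepsilon)$ changes neither the runs nor $N_\varepsilon$. Hence \emph{we take $\alpha=1$ in all lemmas and proofs}, and we write
\[
\beta:=\gamma/2\in(0,1),\qquad \pi_k:=-\psi_{x^k}(p^k),\qquad t_{\min}:=\min\{1,\tau_1\gamma/L\}.
\]
The next lemma gathers estimates that are essentially contained in \cite{BMPS}.

\begin{lemma}\label{lem:basic}
At every iteration $k$ at which the algorithm does not stop, the following hold.
\begin{itemize}
\item[\bf(i)] $\|d^k\|^2\le\pi_k$ and $|\theta_1(x^k)|\le\pi_k$.
\item[\bf(ii)] $F_j(x^k)-F_j(x^{k+1})\ge t_k\pi_k-D_j(x^k,t_kd^k)$ for all $j$.
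\item[\bf(iii)] For all $u\in\dom(F)$ and $z\in\RR^n$,
\begin{align}
(d^k)^\top(p^k-u)&\le\pi_k+\max_j\big(F_j(u)-F_j(x^k)\big),\label{half}\\
\|x^{k+1}-z\|^2&\le\|x^k-z\|^2+2t_k(d^k)^\top(p^k-z).\label{fejer}
\end{align}
\item[\bf(iv)] The index $j_k^*$ passes at $t_k$, $F(x^{k+1})\preceq F(x^k)$, and $t_k\ge t_{\min}$.
\end{itemize}
\end{lemma}
\begin{proof}
Optimality of $p^k$ gives $-d^k\in\partial\psi_{x^k}(p^k)$, that is,
$\psi_{x^k}(u)\ge-\pi_k+(d^k)^\top(p^k-u)$ for all $u$.
Convexity of the $G_j$ gives $\psi_{x^k}(u)\le\max_j(F_j(u)-F_j(x^k))$, and \eqref{half} follows. Taking $u=x^k$ yields $\|d^k\|^2\le\pi_k$. Since $\theta_1(x^k)=-\pi_k+\|d^k\|^2/2$, this proves (i). Inequality \eqref{fejer} follows by expanding the square and using $t_k^2\le2t_k$. Item (ii) follows from $H_j(x^{k+1})-H_j(x^k)\le t_k(H_j(p^k)-H_j(x^k))$ and the definition of $\psi_{x^k}$.

The first claim in (iv) is clear from Step 3. By (i) and (ii), an index $j$ that passes at $t$ satisfies
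\begin{equation}\label{pass}
F_j(x^k)-F_j(x^k+td^k)\ge(1-\beta)t\pi_k .
\end{equation}
So no objective increases, whether the step is accepted in Step 3.2 or in Step 3.3. Every index passes at every $t\le\gamma/L$, so such a $t$ is never reduced. Hence $t_k\ge t_{\min}$.
\end{proof}

\section{Iteration-complexity bound}\label{sec:upper}

In this section $n\ge2$, and $C,C_1,C_2$ denote constants that depend only on $n$, $L$, $R$, $\Delta$, and the parameters of the algorithm. We fix a finite part $x^0,\ldots,x^N$ of a run. All sums are over indices $k<N$.

The first lemma bounds the total contribution of the steps of a given length that start in a given cell.

\begin{lemma}\label{lem:cell}
For every $r>0$ and every set $Q\subset\RR^n$ of diameter at most $r$,
\[
\sum\big\{t_k\pi_k:\ x^k\in Q,\ r\le\|d^k\|<2r\big\}\le C_1 .
\]
\end{lemma}
\begin{proof}
Let $\eta:=(1-\beta)/(24L+8)$. The triples $(x^k/r,d^k/r,t_k)$ in question lie in a subset of $\RR^{2n+1}$ of diameter at most $6$. We can therefore split the indices into classes, whose number depends only on $n$ and $\eta$, so that any $k,l$ in the same class satisfy
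\[
\|x^k-x^l\|\le\eta r,\qquad\|d^k-d^l\|\le\eta r,\qquad|t_k-t_l|\le\eta .
\]
Fix a class and an index $l$ in it, and let $j:=j_l^*$. For $k$ in the class, put
\[
E_k:=\frac{D_j(x^k,t_kd^k)}{t_k}=\int_0^1\big(\nabla G_j(x^k+st_kd^k)-\nabla G_j(x^k)\big)^\top d^k\,ds .
\]
Since $\|t_kd^k-t_ld^l\|\le3\eta r$, the Lipschitz continuity of $\nabla G_j$ gives
\[
|E_k-E_l|\le5L\eta r\cdot2r+2Lr\cdot\eta r=12L\eta r^2 .
\]
By Lemma~\ref{lem:basic}(iv), $E_l\le\beta\|d^l\|^2\le\beta\|d^k\|^2+4\eta r^2$. Therefore
\[
E_k\le\beta\|d^k\|^2+(12L+4)\eta r^2\le\frac{1+\beta}2\|d^k\|^2\le\frac{1+\beta}2\pi_k .
\]
By Lemma~\ref{lem:basic}(ii), the \emph{same} objective $F_j$ decreases by at least $(1-\beta)t_k\pi_k/2$ at every iteration in the class. It never increases, so the class contributes at most $2\Delta/(1-\beta)$ to the sum.
\end{proof}

Let $I:=\{k<N:\ \pi_k<L\|d^k\|^2\}$. If $k\notin I$, then $D_1(x^k,t_kd^k)\le t_k\pi_k/2$, so $F_1$ decreases by at least $t_k\pi_k/2$. Hence
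\begin{equation}\label{notI}
\sum_{k\notin I}t_k\pi_k\le2\Delta .
\end{equation}
To handle the remaining indices, define
\[
S(r):=\sum\big\{t_k\pi_k:\ k\in I,\ \|d^k\|\ge r\big\}.
\]
Covering the whole domain by cells would give $S(r)={\cal O}(r^{-n})$. The next lemma saves one dimension.

\begin{lemma}\label{lem:rec}
For $0<r\le R$ we have $S(r)\le\frac32S(2r)+C_2(R/r)^{n-1}$.
\end{lemma}
\begin{proof}
Let $\rho:=6Lr$ and $K_k:=\conv\{x^k,\ldots,x^N\}$. These sets decrease with $k$. So there is $\bar k\in\{0,\ldots,N\}$ such that, for $k<N$, the set $K_k$ contains a closed ball of radius $\rho$ if and only if $k<\bar k$. Write $S(r)-S(2r)=S'+S''$, where $S'$ collects the terms with $k<\bar k$ and $S''$ the others.

We first bound $S'$, assuming $\bar k\ge1$. Let $z$ be the center of a ball of radius $\rho$ in $K_{\bar k-1}$. For $k<\bar k$, the point $u:=z-\rho d^k/\|d^k\|$ belongs to $K_k$. By convexity and monotonicity, $F(u)\preceq F(x^k)$. Thus \eqref{half} gives
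\[
(d^k)^\top(p^k-z)\le\pi_k-\rho\|d^k\| .
\]
Substituting in \eqref{fejer} and summing, we obtain
\[
\sum_{k<\bar k}t_k\big(\rho\|d^k\|-\pi_k\big)\le\frac{R^2}2 .
\]
If $k\in I$ and $\|d^k\|<2r$, then $\rho\|d^k\|\ge3L\|d^k\|^2\ge3\pi_k$, so the $k$-th term is at least $2t_k\pi_k$. Every other term is at least $-t_k\pi_k$. By \eqref{notI}, those other terms add up to at least $-2\Delta-S(2r)$. Hence
\[
2S'\le R^2/2+2\Delta+S(2r).
\]

We now bound $S''$, assuming $\bar k<N$. The iterates $x^k$ with $k\ge\bar k$ lie in $K_{\bar k}$. This set has diameter at most $R$ and, by Lemma~\ref{lem:john}, lies in a slab of width $12nLr$. It can thus be covered by at most $C(R/r)^{n-1}$ sets of diameter $r$. Lemma~\ref{lem:cell} gives $S''\le CC_1(R/r)^{n-1}$. Adding the two bounds and using $R/r\ge1$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge2$. There is a constant $C$, depending only on $n,L,R,\Delta$ and the parameters of the algorithm, such that for all $m\ge1$ and $\varepsilon\in(0,1]$, every run on every problem satisfying the General Assumption has
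\[
N_\varepsilon\le C\min\big\{m/\varepsilon,\ \varepsilon^{-(n+1)/2}\big\}.
\]
\end{theorem}
\begin{proof}
Take any finite $N\le N_\varepsilon$. Then $\pi_k>\varepsilon$ for $k<N$, and so
\[
Nt_{\min}\varepsilon\le\sum_{k<N}t_k\pi_k .
\]
By \eqref{pass} with $j=j_k^*$, this sum is at most $m\Delta/(1-\beta)$. This is the bound of \cite{BMPS}.

For the second bound, note that $S(r)=0$ for $r>R$, because $x^k,p^k\in\dom(F)$. Iterating Lemma~\ref{lem:rec} and using $2^{n-1}\ge2$, we get
\[
S(2^{-i}R)\le C_2\sum_{l=0}^i\Big(\frac32\Big)^{i-l}2^{l(n-1)}\le4C_2\,2^{i(n-1)},\qquad i=0,1,\ldots
\]
As $S$ is nonincreasing, $S(r)\le4C_2(2R/r)^{n-1}$ for all $r>0$. Every $k\in I$ has $\|d^k\|>\sqrt{\varepsilon/L}$. Together with \eqref{notI}, this gives
\[
\sum_{k<N}t_k\pi_k\le2\Delta+S\big(\sqrt{\varepsilon/L}\big)\le C\varepsilon^{-(n-1)/2}.\qedhere
\]
\end{proof}

\section{Worst-case examples}\label{sec:lower}

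We now show that Theorem~\ref{thm:upper} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $L>2/\alpha$. There are constants $c,C,\varepsilon_0>0$, depending only on $n,L,R,\Delta,\alpha,\gamma$, with the following property. For every $m\ge3$ and $\varepsilon\in(0,\varepsilon_0]$, there is a problem with $m$ objectives on $\RR^n$, satisfying the General Assumption, on which every run has
\[
N_\varepsilon\ge c\min\big\{m/\varepsilon,\ \varepsilon^{-(n+1)/2}\big\}.
\]
Each $H_j$ is the indicator of a common box plus a maximum of finitely many affine functions, and it is $C\varepsilon^{-4}$-Lipschitz on that box.
\end{theorem}

We first prescribe a trajectory. We then build $2(n-1)$ objectives that steer the algorithm along it while keeping their own values constant. The remaining objectives take turns passing the test of Step 3.1. Until the proof of the theorem, we assume that $m\ge2n-1$.

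\subsection{The trajectory}

Put $q:=n-1$ and write points of $\RR^n$ as $x=(s,y)\in\RR\times\RR^q$. Recall that $\alpha=1$, so $L>2$. Fix $\mu\in(2,L)$, and then $A>2$ with $L(1-2/A)>\mu$. Fix $\ell>0$ such that the box $\Omega:=[-\ell,\ell]^n$ has diameter at most $\min\{1,R,\sqrt{\Delta/(2L)}\}$. Set
\[
c_0:=\frac{\Delta}{6\mu(2A+3)^q},\qquad a:=\sqrt\varepsilon,\qquad T:=\Big\lfloor\frac{c_0}{a^2}\Big\rfloor,\qquad\delta:=\frac aT,\qquad J:=\min\big\{m-2q,\ \lfloor\ell/a\rfloor^q\big\}.
\]
We always take $a$ sufficiently small. This threshold, and the constants hidden in ${\cal O}(\cdot)$, depend only on $n,L,R,\Delta,\gamma$, and not on $m$ or on any index. In particular, $a^3/c_0\le\delta\le2a^3/c_0$.

The grid $a\mathbb Z^q\cap[0,\ell]^q$ has more than $J$ points, and it can be traversed row by row without repetition. So it contains distinct points $z^0,\ldots,z^J$ with $\|z^i-z^{i-1}\|=a$. Divide each segment $[z^{i-1},z^i]$ into $T$ equal parts. This produces distinct points $y^0,\ldots,y^N$ of $\delta\mathbb Z^q$, where $N:=JT$. They satisfy
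\begin{equation}\label{path}
\|y^k\|\le1,\qquad\|y^{k+1}-y^k\|=\delta,\qquad\|y^l-y^k\|\ge\delta\quad(k\ne l).
\end{equation}
For $0\le k\le N$, define
\[
\sigma_k:=(-1)^k,\qquad a_k:=a-a^2\|y^k\|^2,\qquad X^k:=(\sigma_ka_k,\ y^k)\in\Omega,\qquad\nu^k:=(\sigma_k,\ 2a^2y^k).
\]
The points $X^k$ alternate between the two faces of the thin lens $\{|s|+a^2\|y\|^2\le a\}$, and $\nu^k$ is an outer normal at $X^k$. A direct computation gives
\begin{equation}\label{bkl}
b_{kl}:=(\nu^k)^\top(X^k-X^l)=
\begin{cases}
a^2\|y^l-y^k\|^2,&\sigma_k=\sigma_l,\\
2a_l+a^2\|y^l-y^k\|^2,&\sigma_k\ne\sigma_l.
\end{cases}
\end{equation}
Put $y^{N+1}:=y^{N-1}$ and $a_{N+1}:=a_{N-1}$, and let $b_k:=2a_{k+1}+a^2\delta^2$ for $0\le k\le N$. For $k<N$ we have $b_k=b_{k,k+1}$, and we define
\[
d^k:=X^{k+1}-X^k=\big(-\sigma_k(a_k+a_{k+1}),\ y^{k+1}-y^k\big),\qquad\pi_k:=\mu ab_k .
\]
These will turn out to be the quantities of the same name in the algorithm. Note that
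\begin{equation}\label{sizes}
\|d^k\|^2=4a^2+{\cal O}(a^3),\qquad\pi_k=2\mu a^2+{\cal O}(a^3).
\end{equation}
For an objective with index $j$, we denote its model at $X^k$ by
\[
M_j^k(u):=\nabla G_j(X^k)^\top(u-X^k)+H_j(u)-H_j(X^k).
\]

\subsection{Objectives that steer the iterates}

Let $r_0:=\delta+2\mu a^3$ and $W:=\{\pm\sqrt q\,r_0e_1,\ldots,\pm\sqrt q\,r_0e_q\}$, where $e_1,\ldots,e_q$ is the standard basis of $\RR^q$. The set $\conv W$ contains the ball of radius $r_0$ about the origin, and its elements have norm ${\cal O}(a^3)$.

We build one objective for each $w\in W$. The derivative of $G_w$ with respect to $s$ at $X^k$ will encode the next point $y^{k+1}$. The maximum over $w$ in the subproblem then acts as an exact penalty that forces the algorithm to go there.

\begin{lemma}\label{lem:steer}
There are objectives $F_w=G_w+H_w$, $w\in W$, with domain $\Omega$, that satisfy the General Assumption with $x^0=X^0$ and have the following properties for $k<N$:
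\begin{itemize}
\item[\bf(i)] $F_w(X^{k+1})=F_w(X^k)$ and $\nabla G_w(X^k)^\top d^k<0$;
\item[\bf(ii)] $M_w^k(X^{k+1})=-\pi_k$;
\item[\bf(iii)] $\max_{w\in W}M_w^k(u)\ge-\pi_k-(d^k)^\top(u-X^{k+1})$ for all $u\in\RR^n$.
\end{itemize}
\end{lemma}
\begin{proof}
For $w\in\conv W$ and $0\le k\le N$, let
\[
g_k(w):=\mu a+\frac{2\sigma_k\,w^\top y^{k+1}}{b_k}=\mu a+{\cal O}(a^2).
\]
This is an affine function of $w$.

\emph{The smooth part.} For $w\in W$, we seek $G_w$ with
\begin{equation}\label{Gdata}
G_w(X^k)=\sigma_kw^\top y^k,\qquad\nabla G_w(X^k)=g_k(w)\nu^k+(0,\sigma_kw),\qquad0\le k\le N.
\end{equation}
For these data, the left-hand side of \eqref{interp} equals
\[
g_k(w)\,b_{kl}+(\sigma_l-\sigma_k)\,w^\top y^l .
\]
If $\sigma_k\ne\sigma_l$, this is $2\mu a^2+{\cal O}(a^3)$, while the right-hand side of \eqref{interp} is $2\mu^2a^2/L+{\cal O}(a^3)$. The inequality holds because $\mu<L$.

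If $\sigma_k=\sigma_l$ and $k\ne l$, the left-hand side is at least $2a^3\|y^l-y^k\|^2$. The function
\[
y\mapsto\frac{w^\top y}{2a-2a^2\|y\|^2+a^2\delta^2}
\]
is ${\cal O}(a^2)$-Lipschitz on the unit ball. Moreover, \eqref{path} gives $\|y^{l+1}-y^{k+1}\|\le\|y^l-y^k\|+2\delta\le3\|y^l-y^k\|$. Hence $|g_l(w)-g_k(w)|={\cal O}(a^2)\|y^l-y^k\|$. Also $\|\nu^l-\nu^k\|=2a^2\|y^l-y^k\|$. The right-hand side of \eqref{interp} is thus ${\cal O}(a^4)\|y^l-y^k\|^2$, and the inequality holds again. Lemma~\ref{lem:thg} provides $G_w$.

\emph{The nonsmooth part.} Let $h_1:=(\mu-2)a/2$ and $h_2:=\mu a$. For $x=(s,y)$, define
\[
H_w(x):=\iota_\Omega(x)+\max_{0\le k\le N,\ h\in\{h_1,h_2\}}\big\{-\sigma_kw^\top y+h(\nu^k)^\top(x-X^k)\big\}.
\]
At $X^l$, the piece $(k,h)$ has the value $-\sigma_kw^\top y^l-hb_{kl}$. This is at most $-\sigma_lw^\top y^l$, with equality when $k=l$. Indeed, the claim is clear if $\sigma_k=\sigma_l$. Otherwise $hb_{kl}\ge(\mu-2)a^2+{\cal O}(a^3)$, which exceeds $2|w^\top y^l|={\cal O}(a^3)$. Therefore
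\begin{equation}\label{Hdata}
H_w(X^k)=-\sigma_kw^\top y^k,\qquad h\nu^k-(0,\sigma_kw)\in\partial H_w(X^k)\quad\text{for all }h\in[h_1,h_2].
\end{equation}
In particular, $F_w(X^k)=0$ for all $k$. Since $F_w$ has a subgradient of norm ${\cal O}(a)$ at $X^0$, we have $F_w\ge-\Delta$ on $\Omega$. So the General Assumption holds.

\emph{Items (i) and (ii).} By \eqref{Gdata},
\[
\nabla G_w(X^k)^\top d^k=-g_k(w)b_k+\sigma_kw^\top(y^{k+1}-y^k)=-2\mu a^2+{\cal O}(a^3)<0 .
\]
Adding $H_w(X^{k+1})-H_w(X^k)=\sigma_kw^\top(y^{k+1}+y^k)$, we obtain
\[
M_w^k(X^{k+1})=-g_k(w)b_k+2\sigma_kw^\top y^{k+1}=-\mu ab_k=-\pi_k .
\]

\emph{Item (iii).} For $v\in\RR^q$ with $\|v\|\le r_0$, put
\[
h(v):=g_k(v)-a_k-a_{k+1}=(\mu-2)a+{\cal O}(a^2)\in[h_1,h_2].
\]
Consider the continuous map
\[
v\mapsto-\sigma_k\Big(\tfrac12(y^{k+1}-y^k)+a^2\big(g_k(v)y^k+h(v)y^{k+1}\big)\Big).
\]
Its values have norm at most $\delta/2+2\mu a^3\le r_0$. By Brouwer's theorem, it has a fixed point $v$ with $\|v\|\le r_0$. The definition of $h(v)$ and the fixed point equation are, respectively, the $s$-component and the $y$-component of the identity
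\begin{equation}\label{kkt}
g_k(v)\nu^k+h(v)\nu^{k+1}+(0,2\sigma_kv)=-d^k .
\end{equation}
By \eqref{Gdata} and \eqref{Hdata}, for each $w\in W$,
\[
\xi_w:=g_k(w)\nu^k+h(v)\nu^{k+1}+(0,2\sigma_kw)\in\partial M_w^k(X^{k+1}).
\]
Write $v$ as a convex combination $\sum_w\lambda_ww$. Since $g_k$ is affine, \eqref{kkt} says that $\sum_w\lambda_w\xi_w=-d^k$. Averaging the subgradient inequalities with the weights $\lambda_w$ and using (ii) gives (iii).
\end{proof}

\subsection{Objectives that pass the test}

The $i$-th of the next $J$ objectives has a smooth part that vanishes near $(0,z^i)$. Far from that point, its curvature along $d^k$ is large enough to let the objective stay constant along the trajectory. It therefore has to decrease only while the iterates are nearby.

\begin{lemma}\label{lem:test}
There are objectives $F_i=G_i+H_i$, $i=1,\ldots,J$, with domain $\Omega$, that satisfy the General Assumption with $x^0=X^0$ and have the following properties for $k<N$:
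\begin{itemize}
\item[\bf(i)] $F_i(X^{k+1})\le F_i(X^k)$ and $M_i^k(X^{k+1})\le-\pi_k$;
\item[\bf(ii)] $\max_i\nabla G_i(X^k)^\top d^k=0$, and every index $i$ attaining this maximum satisfies $D_i(X^k,d^k)\le\beta\|d^k\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The smooth part.} Let $Z^i:=(0,z^i)$ and
\[
G_i(x):=\frac L2\big(\|x-Z^i\|-2a\big)_+^2 .
\]
This is $L/2$ times the squared distance to a ball. So it is convex with $L$-Lipschitz gradient, and $0\le G_i\le\Delta/4$ on $\Omega$.

Put $r_{ik}:=\|X^k-Z^i\|=\|(a_k,\,y^k-z^i)\|$. Then $|r_{i,k+1}-r_{ik}|={\cal O}(a^3)$, and hence $G_i(X^{k+1})-G_i(X^k)={\cal O}(a^3)$. Also $(X^k-Z^i)^\top d^k=-2a^2+{\cal O}(a^3)$. It follows that
\begin{align}
\nabla G_i(X^k)^\top d^k&=-L\big(1-2a/r_{ik}\big)_+\big(2a^2+{\cal O}(a^3)\big),\label{slope}\\
D_i(X^k,d^k)&=2La^2\big(1-2a/r_{ik}\big)_++{\cal O}(a^3).\label{curv}
\end{align}
The quantity \eqref{slope} is nonpositive, and it vanishes exactly when $r_{ik}\le2a$. This happens for at least one $i$, since $y^k\in[z^{i-1},z^i]$ implies $r_{ik}\le\sqrt2\,a$. Whenever $r_{ik}\le2a$, \eqref{curv} and \eqref{sizes} give $D_i(X^k,d^k)={\cal O}(a^3)\le\beta\|d^k\|^2$. This proves (ii).

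\emph{The nonsmooth part.} Let $I_i:=\{k<N:\ r_{ik}<Aa\}$. By \eqref{curv}, \eqref{sizes}, and the choice of $A$,
\begin{equation}\label{far}
D_i(X^k,d^k)\ge\pi_k\qquad\text{for all }k<N\text{ with }k\notin I_i .
\end{equation}
If $k\in I_i$, then $y^k$ lies on a segment $[z^{i'-1},z^{i'})$ with $\|z^{i'}-z^i\|\le(A+1)a$. There are at most $(2A+3)^q$ such indices $i'$, so $|I_i|\le(2A+3)^qT$. Since $\pi_l\le3\mu a^2$, the choice of $c_0$ gives
\[
f_{ik}:=\sum_{l\in I_i,\ l\ge k}\pi_l\in[0,\Delta/2],\qquad0\le k\le N .
\]
With $\Lambda:=\Delta/(a^2\delta^2)$, define
\[
H_i(x):=\iota_\Omega(x)+\max\Big\{-\frac\Delta4,\ \max_{0\le k\le N}\big(f_{ik}-G_i(X^k)+\Lambda(\nu^k)^\top(x-X^k)\big)\Big\}.
\]
The numbers $f_{ik}-G_i(X^k)$ lie in $[-\Delta/4,\Delta/2]$. By \eqref{path} and \eqref{bkl}, $\Lambda b_{kl}\ge\Delta$ for $k\ne l$. So the maximum at $X^l$ is attained by the piece $k=l$, and $F_i(X^l)=f_{il}$. This sequence is nonincreasing in $l$. Moreover, $F_i(X^0)\le\Delta/2$ and $F_i\ge-\Delta/4$, so the General Assumption holds. Finally,
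\[
M_i^k(X^{k+1})=f_{i,k+1}-f_{ik}-D_i(X^k,d^k).
\]
This is at most $-\pi_k$: for $k\in I_i$ because $D_i\ge0$, and for $k\notin I_i$ by \eqref{far}.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $m\ge2n-1$. Take the $2q+J\le m$ objectives of Lemmas~\ref{lem:steer} and \ref{lem:test}, and repeat one of them if needed to reach $m$. Start from $x^0=X^0$. We show by induction that every run has $x^k=X^k$ for $k\le N$.

Let $x^k=X^k$ with $k<N$. Lemmas~\ref{lem:steer}(ii) and \ref{lem:test}(i) give $\psi_{x^k}(X^{k+1})=-\pi_k$. Lemma~\ref{lem:steer}(iii) then says that $-d^k\in\partial\psi_{x^k}(X^{k+1})$. This is the optimality condition of the subproblem, so $p^k=X^{k+1}$. By \eqref{sizes} and $\mu>2$,
\[
|\theta_1(x^k)|=\pi_k-\tfrac12\|d^k\|^2=(2\mu-2)a^2+{\cal O}(a^3)>\varepsilon .
\]
By Lemmas~\ref{lem:steer}(i) and \ref{lem:test}(ii), every admissible choice of $j_k^*$ passes at $t=1$. No objective increases from $X^k$ to $X^{k+1}$, so Step 3.2 accepts $t_k=1$. Thus $x^{k+1}=X^{k+1}$, which completes the induction.

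Consequently $N_\varepsilon\ge N=JT$. The stated bound follows from
\[
T\ge\frac{c_0}{2\varepsilon},\qquad m-2q\ge\frac m{2q+1},\qquad\lfloor\ell/a\rfloor\ge\frac{\ell}{2\sqrt\varepsilon}.
\]
All affine pieces of the $H_j$ have slope ${\cal O}(\Lambda)={\cal O}(a^{-8})={\cal O}(\varepsilon^{-4})$.

If $3\le m<2n-1$, use the problem just built for two variables and $m$ objectives, and fix the other $n-2$ variables at zero through the box. It gives $N_\varepsilon\ge T\ge c_0m/(4n\varepsilon)$.
\end{proof}

Rescaling shows that an exponent growing linearly with $n$ persists when the nonsmooth parts are not steep.

\begin{corollary}\label{cor:lip}
Let $n\ge2$, $L>2/\alpha$, and $M>0$. There are $c,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, some problem with ${\cal O}(\varepsilon^{-(n-1)/18})$ objectives satisfies the General Assumption, has every $H_j$ $M$-Lipschitz on $\dom(F)$, and has $N_\varepsilon\ge c\,\varepsilon^{-(n+1)/18}$ for every run.
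\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with a small tolerance $\eta\le1$ and $m=\lceil\eta^{-(n-1)/2}\rceil\ge3$. Let $C$ be its constant, and put $c_1:=\min\{1,M/C\}$ and $\lambda:=c_1\eta^4\le1$. Replace $G_j$, $H_j$, and $x^0$ by $\lambda^2G_j(\cdot/\lambda)$, $\lambda^2H_j(\cdot/\lambda)$, and $\lambda x^0$. The General Assumption is preserved, and the new $H_j$ are $M$-Lipschitz on the domain. The iterates are multiplied by $\lambda$, and the values of $\theta_1$ by $\lambda^2$. Choosing $\eta$ so that $\varepsilon=\lambda^2\eta=c_1^2\eta^9$ gives the result.
\end{proof}

\section{Sufficient decrease in all objectives}\label{sec:fix}

The examples above exploit the fact that Step 3.2 accepts a step along which most objectives do not change. Fix $\kappa\in(0,1-\alpha\gamma/2]$ and consider the following replacement.

\medskip
\noindent{\bf Step 3.2$'$.} If $F_j(x^k+td^k)\le F_j(x^k)-\kappa t\pi_k$ for all $j$, go to Step 4.
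\medskip

\noindent This requires the same evaluations as Step 3.2, since $\pi_k=\|d^k\|^2/(2\alpha)-\theta_\alpha(x^k)$ is known from the subproblem. The backtracking still involves only the $G_j$. The next result uses a standard splitting of the run into two halves, as in \cite[Theorem~3.2]{MIY}. We include it for comparison with \eqref{main}.

\begin{theorem}\label{thm:fix}
Let the General Assumption hold. Suppose that Step 3.2$'$ is used, or that the original algorithm is used and $L<2/\alpha$. Then $N_\varepsilon\le C\varepsilon^{-1/2}$ for all $\varepsilon\in(0,1]$, where $C$ depends only on $L,R,\Delta$ and the parameters of the algorithm, and not on $m$ or $n$.
\end{theorem}
\begin{proof}
In both cases Lemma~\ref{lem:basic} holds and
\begin{equation}\label{all}
F_j(x^k)-F_j(x^{k+1})\ge\kappa t_k\pi_k\qquad\text{for all }j,k.
\end{equation}
With Step 3.2$'$, this follows from \eqref{pass}, which also shows that no $t\le\gamma/L$ is reduced. If $L<2$, it follows from Lemma~\ref{lem:basic}(i) and (ii) with $\kappa:=1-L/2$.

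Let $K\ge1$ satisfy $2K\le N_\varepsilon$, and put $u:=x^{2K}$. For $k<K$ and all $j$, \eqref{all} gives $F_j(x^k)-F_j(u)\ge\kappa Kt_{\min}\varepsilon$. By \eqref{half} and \eqref{fejer},
\[
\|x^{k+1}-u\|^2\le\|x^k-u\|^2+2t_k\pi_k-2\kappa Kt_{\min}^2\varepsilon .
\]
Sum over $k<K$ and use $\sum_kt_k\pi_k\le\Delta/\kappa$, which also follows from \eqref{all}. We obtain $\kappa K^2t_{\min}^2\varepsilon\le R^2/2+\Delta/\kappa$, which proves the claim.
\end{proof}

\section{Conclusion}\label{sec:concl}

For fixed $n\ge2$, $R$, $\Delta$, and $L>2/\alpha$, the MPG algorithm of \cite{BMPS} has worst-case complexity $\Theta(\min\{m/\varepsilon,\varepsilon^{-(n+1)/2}\})$ on convex composite problems with $m\ge3$ objectives. The bound \eqref{old} is thus of the right order up to $m\approx\varepsilon^{-(n-1)/2}$, and Theorem~\ref{thm:upper} gives the best possible improvement beyond that. The dependence on $m$ and $n$ comes from the simple decrease test in Step 3.2, and it can be removed without extra evaluations. We have not determined the exact exponent when the $H_j$ are uniformly Lipschitz or absent, nor the behavior at the threshold $L=2/\alpha$.

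\end{document}
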